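# Sharp rates for locating the reversal of a risk disparity under an inaccurate baseline model

Claude

*Autonomous unpublished manuscript*

## Abstract

A difference in risk between two populations can change sign with patient characteristics. We study how accurately this reversal can be located when the difference in log odds is linear in the covariates and the baseline risk comes from a black-box learner. We assume fixed dimension, bounded covariates and logits, overlap, and a reversal inside the range of a continuous covariate whose coefficient is positive and bounded away from zero. Let $n$ be the minority sample size, and let $\varepsilon$ and $\eta$ bound the errors of independently fitted models for the baseline and for group membership. The scale of the heterogeneity vector has the usual double machine learning rate $n^{-1/2}+\varepsilon^2+\varepsilon\eta$. Its direction, which determines the reversal, is easier to estimate: under uniform error bounds, the minimax rate is
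$$n^{-1/2}+(\varepsilon^2/n)^{1/3}+\varepsilon\eta .$$
We also determine the rate for $L_q$ errors, for every $q\ge2$, uniformly in the group imbalance. The rates are attained by localizing a Neyman orthogonal score near the reversal. When the membership probability is known, the localized score gives valid tests for a zero coefficient even if the uniform error of the baseline decays only like $1/\log n$.

## 1 Introduction

Disparities in health outcomes need not point the same way for all patients. In the eICU data examined by Xu et al. (2026), crude in-hospital mortality is slightly lower for Asian than for Caucasian patients, but the order is reversed among patients admitted with cardiac arrest. To adjust such comparisons for covariates $X$, those authors use the model of Maity et al. (2024),
$$\operatorname{logit}P(Y=1\mid X,\text{minority})-\operatorname{logit}P(Y=1\mid X,\text{majority})=\alpha^\top X. \tag{1}$$
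The majority logit, called the baseline, is unrestricted. They estimate $\alpha$ by a Neyman orthogonal score (Chernozhukov et al., 2018) and require the fitted baseline to converge faster than the fourth-root rate. A residual bias appears in their simulation when the baseline is misspecified.

The disparity in (1) reverses on the hyperplane $\alpha^\top x=0$. This hyperplane depends only on the direction of $\alpha$, as do the hypotheses $\alpha_j=0$ tested in that study. We ask whether these questions need as good a baseline as the estimation of $\alpha$ itself.

Prior work suggests that they might. Gao and Hastie (2021) obtain a remainder that is quadratic in the nuisance errors for the same model. Ge and Díaz (2026) note that, for odds ratios, a quadratic remainder generally persists even when the membership probability is correct. Doubly robust odds ratio estimators (Tchetgen Tchetgen et al., 2010) do not resolve this, since they use the membership probability among non-cases, which depends on the baseline. In the structure-agnostic framework of Balakrishnan et al. (2023), where only the sizes of the nuisance errors are known, Jin and Syrgkanis (2025) prove that first-order debiasing is optimal for a class of functionals that includes the average log-odds difference. Faster rates are known in partially linear models under extra conditions on the treatment noise (Jin et al., 2025), or with access to the learner's function class (Gu et al., 2026). We use neither.

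We show that the direction of $\alpha$ escapes the quadratic remainder. The squared baseline error *multiplies* $\alpha^\top x$ by a factor that depends on $x$, so it has little effect near the reversal. Giving more weight to observations there trades this bias against variance.

The ingredients of this approach have a history. Attenuation of odds ratios by omitted variation goes back to Gail et al. (1984), and Allison (1999) explained how it distorts group comparisons. Using signs alone is the idea of maximum score estimation (Manski, 1975, 1987), whose cube-root rate (Kim and Pollard, 1990; Mukherjee et al., 2021) is one endpoint of our results. Our criterion is related to the smoothed maximum score of Horowitz (1992) and to the weighted scoring rules of Buja et al. (2005). Armstrong and Kolesár (2021) reweight moment conditions against bounded misspecification.

Under the assumptions of Section 2.1, our contributions are: (i) matching upper and lower bounds for the direction, for every pair of error levels and every $L_q$ norm with $q\ge2$; (ii) the corresponding rate for a single coefficient; (iii) a data-driven bandwidth for uniform error bounds; and (iv) Wald inference for baselines that miss the fourth-root rate. Table 1 illustrates the gap between scale and direction.

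**Table 1.** Minimax rates when the membership probability is known and the baseline has $L_q$ error $\varepsilon$.

| $\varepsilon$ | Scale | Direction, $q=2$ | Direction, $q=4$ | Direction, $q=\infty$ |
|---|---|---|---|---|
| $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-1/5}$ | $n^{-2/5}$ | $n^{-2/5}/\log n$ | $n^{-9/20}$ | $n^{-7/15}$ |
| $n^{-1/8}$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-3/8}$ | $n^{-5/12}$ |
| $1$ | $1$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |

Section 2 presents the method and its theory. Section 3 gives an example in which the unweighted score finds heterogeneity that is not there. Section 4 discusses limitations, and the appendices contain the proofs.

## 2 Methodology

### 2.1 Problem setup

We observe $N$ independent copies of $Z=(X,Y,T)$. Here $Y$ is binary, $T=0$ marks the minority group, and $X\in\mathbb R^d$ with $d\ge2$. With $\sigma$ the logistic function,
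$$P(Y=1\mid X,T)=\sigma\{\xi^\star(X)+(1-T)\alpha^{\star\top}X\},\qquad P(T=1\mid X)=\pi^\star(X).$$
Fix a constant $M\ge2$. Write $X=(X_1,W)$ and
$$\alpha=s\,(1,\theta),\qquad s\in[1/M,M],\qquad \theta\in\Theta=\{\theta\in\mathbb R^{d-1}:\|\theta\|\le1\}.$$
These vectors $\alpha$ form a convex set $\mathcal A$. We call $s$ the scale and $\theta$ the direction. The disparity reverses where $D_\theta=X_1+\theta^\top W$ vanishes.

**Assumption 1.** We have $\|X\|\le M$. Given $W$, the covariate $X_1$ has a density $f(\cdot\mid W)\le M$. There is a function $f_-(W)\ge0$ with $E[f_-(W)WW^\top]\succeq I/M$ such that $f(x_1\mid W)\ge f_-(W)$ whenever $|x_1+\theta^\top W|\le1$ for some $\theta\in\Theta$.

The vector $W$ may contain an intercept and diagnosis indicators. The last condition requires the reversal to occur within the range of $X_1$ for sufficiently many values of $W$.

We treat the fitted nuisances $\hat\xi$ and $\hat\pi$ as fixed functions, as one may by conditioning on an independent training sample. Put
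$$\hat\rho=\frac{1-\hat\pi}{\hat\pi},\qquad e_\xi=\hat\xi-\xi^\star,\qquad e_\pi=\operatorname{logit}\hat\pi-\operatorname{logit}\pi^\star .$$

**Assumption 2.** For some $p\in(0,1]$ with $n:=Np\ge1$, we have $p/M\le\hat\rho\le Mp$. The functions $|\hat\xi|$, $|e_\xi|$ and $|e_\pi|$ are at most $M$. For given $q\in[2,\infty]$ and $\varepsilon,\eta\in[0,M]$,
$$\|e_\xi\|_{L_q(P_X)}\le\varepsilon,\qquad \|e_\pi\|_{L_q(P_X)}\le\eta .$$

Thus $n$ has the order of the expected minority sample size, and $p$ may be arbitrarily small. No smoothness is assumed. The case $\eta=0$ includes randomized studies, and $\varepsilon=M$ asks only that the baseline error be bounded.

Fix $P_X$, $\hat\xi$ and $\hat\pi$, and let $\mathcal P$ contain all laws with $\alpha^\star\in\mathcal A$ that satisfy Assumption 2. The minimax risk of a parameter $\phi$ is
$$\mathfrak M(\phi)=\inf_{\hat\phi}\sup_{P\in\mathcal P}E\|\hat\phi-\phi^\star\|.$$
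Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,M,q)$. Our lower bounds hold for every admissible $(P_X,\hat\xi,\hat\pi)$, and our estimators do not use $P_X$. We write $P_N$ for the empirical mean.

### 2.2 A localized orthogonal score

When all of $\alpha$ is of interest, the score of Xu et al. (2026) is $X\,r(\alpha^\top X;Z)$, where
$$r(t;Z)=(1-T)\{\sigma(\hat\xi+t)-Y\}\kappa(t)-T\{\sigma(\hat\xi)-Y\}\{1-\kappa(t)\},\qquad
\kappa(t)=\frac{\sigma'(\hat\xi)}{\sigma'(\hat\xi)+\hat\rho\,\sigma'(\hat\xi+t)} .$$
We suppress the argument $X$ and set $\omega(t)=\kappa(t)\sigma'(\hat\xi+t)$. The following lemma separates the two effects of nuisance error.

**Lemma 1.** Under Assumptions 1 and 2, almost surely and for $|t|\le2M^2$,
$$E[r(t;Z)\mid X]=p\,w(t,X)\,\{t-\gamma(X)\,\alpha^{\star\top}X+b(t,X)\},$$
where $w\asymp1$, $c\le\gamma\le1$, $1-\gamma\asymp e_\xi^2$ and $|b|\lesssim|e_\xi e_\pi|$. Moreover,
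$$p\,w(t,X)=(1-\pi^\star)\,\omega(t)\,\{1+O(|e_\xi|+|t-\alpha^{\star\top}X|)\}. \tag{2}$$

The product error $b$ is additive, whereas the squared baseline error is multiplicative. This suggests a two-step procedure. First compute
$$\tilde\alpha=\tilde s\,(1,\tilde\theta)\in\arg\min_{a\in\mathcal A}P_N\int_0^{a^\top X}r(t;Z)\,dt. \tag{3}$$
An interior minimizer solves the score equation of Xu et al. (2026). Then, for a probability density $K$ on $[-1,1]$, compute
$$\hat\theta_K\in\arg\min_{\theta\in\Theta}P_N\int_0^{D_\theta}K(v)\,r(\tilde s v;Z)\,dv. \tag{4}$$
The gradient of this criterion is the orthogonal score for $W$, weighted by $K(D_\theta)$. For $0<h\le1$ we use two kernels:
$$K_h(v)=\frac{35}{32h}\Big(1-\frac{v^2}{h^2}\Big)_+^3,\qquad K_h^{\log}(v)=\frac{1(|v|\le1)}{2\,(h\vee|v|)\log(e/h)} .$$
The second is needed only for $q=2$, where the baseline error may concentrate at any one distance from the reversal. It spreads the weight evenly over the dyadic distances between $h$ and $1$.

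### 2.3 Minimax rates

We begin with the benchmark. It is the counterpart, for model (1) and unbalanced groups, of the results of Gao and Hastie (2021) and Jin and Syrgkanis (2025).

**Theorem 1 (Scale).** Under Assumptions 1 and 2,
$$\mathfrak M(s)\asymp\mathfrak M(\alpha)\asymp R_0:=n^{-1/2}+\varepsilon^2+\varepsilon\eta,$$
and $\tilde\alpha$ attains this rate.

On a strip of width $h$ around the reversal, the sampling error and the worst-case nuisance errors have orders
$$\nu_h=(nh)^{-1/2},\qquad \varepsilon_h=\min(1,\varepsilon h^{-1/q}),\qquad \eta_h=\min(1,\eta h^{-1/q}).$$
Let $B(h)=h\varepsilon_h^2$ if $q>2$, and $B(h)=\min\{h,\varepsilon^2/\log(e/h)\}$ if $q=2$. Our main result follows.

**Theorem 2 (Direction).** Under Assumptions 1 and 2,
$$\mathfrak M(\theta)\asymp R:=\inf_{0<h\le1}\{\nu_h+B(h)+\varepsilon_h\eta_h\}.$$
The rate is attained by (4), with one of the two kernels and a bandwidth in $[n^{-1/3},1]$, both chosen from $(n,\varepsilon,\eta,q)$.

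**Corollary 1 (Explicit rates).** In the setting of Theorem 2:

(a) If $q=\infty$, then $R\asymp n^{-1/2}+(\varepsilon^2/n)^{1/3}+\varepsilon\eta$.

(b) If $2<q<\infty$ and $\eta=0$, then $R\asymp\min\{n^{-1/3},\ n^{-1/2}(1+\sqrt n\,\varepsilon^2)^{q/(3q-4)}\}$.

(c) If $q=2$ and $\eta=0$, then $R\asymp\min\{n^{-1/3},\ n^{-1/2}+\varepsilon^2/\log(e+\sqrt n\,\varepsilon^2)\}$.

In case (a), $R=o(R_0)$ exactly when $\varepsilon\gg n^{-1/4}$ and $\eta\ll\varepsilon$. If $\eta=0$ and $\varepsilon>0$ is fixed, no estimator of the scale is uniformly consistent, while the direction has rate $n^{-1/3}$.

The gain carries over to an individual coefficient $\beta=s\theta_j$, which is the target of Xu et al. (2026).

**Corollary 2 (One coefficient).** Under Assumptions 1 and 2, let $\min(R,1)\le\bar\beta\le1$. The minimax risk for $\beta$ over $\{P\in\mathcal P:|\beta^\star|\le\bar\beta\}$ has order $R+\bar\beta\,\varepsilon^2$.

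The quadratic remainder is therefore paid only in proportion to the size of the coefficient.

**Remark 1 (The role of the reversal).** Suppose that the condition on $f_-$ is dropped from Assumption 1 and that $|X_1|\ge1/M$ almost surely. No observations then lie near the hyperplane $D_0=0$, and Appendix C shows that $\mathfrak M(\theta)\gtrsim R_0$.

In practice $\varepsilon$ and $\eta$ are unknown. For $q=\infty$, the bandwidth can be selected by the method of Lepski (1991). For $0\le j\le J=\lfloor\frac13\log_2n\rfloor$, let $h_j=2^{-j}$, $\nu_j=\nu_{h_j}$ and $\lambda_j=\log(j+3)$. Let $\hat\theta^{(j)}$ be the estimator (4) with kernel $K_{h_j}$, and set
$$\hat\jmath=\min\{j:\ \|\hat\theta^{(j)}-\hat\theta^{(k)}\|\le\lambda_k\nu_k\text{ for all }j<k\le J\}.$$

**Theorem 3 (Adaptation).** Under Assumptions 1 and 2 with $q=\infty$, uniformly over $\mathcal P$ and $(\varepsilon,\eta)$,
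$$\|\hat\theta^{(\hat\jmath)}-\theta^\star\|=O_p\{R\,\log\log(9+nR^2)\}.$$

The loss is at most an iterated logarithm, and there is no loss of rate when $R\asymp n^{-1/2}$.

### 2.4 Statistical inference

Let $\hat\theta$ be the estimator (4) with kernel $K_h$. Define
$$S_h(Z;\theta,s)=W K_h(D_\theta)\,r(sD_\theta;Z),\qquad A_h(Z;\theta,s)=(1-T)\,s\,\omega(sD_\theta)K_h(D_\theta)WW^\top .$$
Let $\hat A=P_NA_h$ and $\hat\Omega=P_NS_hS_h^\top$, both evaluated at $(\hat\theta,\tilde s)$, and let $\hat V=\hat A^{-1}\hat\Omega\hat A^{-1}$.

**Theorem 4 (Asymptotic normality).** Consider any sequence of problems satisfying Assumptions 1 and 2, with $\theta^\star$ bounded away from the boundary of $\Theta$. If
$$h\to0,\qquad nh^3\to\infty,\qquad \sqrt{nh}\,(h\varepsilon_h^2+\varepsilon_h\eta_h)\to0,$$
then $\sqrt N\,\hat V^{-1/2}(\hat\theta-\theta^\star)\to\mathbf N(0,I)$ in distribution.

**Confidence interval.** Under these conditions, $\hat\theta_j\pm1.96\,(\hat V_{jj}/N)^{1/2}$ is an asymptotic 95% interval for $\theta_j^\star$. Since $s^\star>0$, the same statistic gives one-sided and two-sided tests of $\beta^\star=0$.

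For example, let $q=\infty$ and $\eta=0$. The single choice $h=n^{-1/3}\log n$ is then valid whenever
$$\varepsilon=o\{(\log n)^{-3/4}\}.$$
Shorter intervals are available when the error levels are known. If $q=\infty$ and $R=o(n^{-1/3})$, Corollary 1(a) shows that any $h$ with $R\ll\nu_h\ll n^{-1/3}$ satisfies the conditions. The resulting length has order $\nu_h$, which can exceed $R$ by an arbitrarily slowly growing factor.

## 3 An example with a misspecified baseline

The unweighted estimator does not attain the rate in Theorem 2. Let $X_1$ be uniform on $[-2,2]$, and let $W$ be an independent Bernoulli$(1/2)$ diagnosis indicator. Take $\hat\pi=\pi^\star=1-p$ with $p\le1/2$, and
$$\alpha^\star=(1,0),\qquad \hat\xi=0,\qquad \xi^\star=\varepsilon\,W\,1(X_1<0).$$
The diagnosis affects both groups identically, so $\beta^\star=0$. The fitted baseline misses this common effect. Assumptions 1 and 2 hold with $M=8$, $q=\infty$ and $\eta=0$.

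**Proposition 1.** In this example, suppose that $\varepsilon\to0$ and $\sqrt n\,\varepsilon^2\to\infty$. With probability tending to one, the second coordinate $\tilde\beta$ of $\tilde\alpha$ satisfies $c\varepsilon^2\le\tilde\beta\le C\varepsilon^2$.

Any test that compares $\tilde\beta$ with a critical value of order $n^{-1/2}$ therefore reports a diagnosis-specific excess risk with probability tending to one. For $\varepsilon=n^{-1/8}$, the error of $\tilde\beta$ has order $n^{-1/4}$. With a suitable bandwidth, the localized estimator has error $O_p(n^{-5/12})$. With $h=n^{-1/3}\log n$, the test of Section 2.4 has the correct asymptotic level.

## 4 Discussion

Under our assumptions, the size of a disparity and the place where it reverses have different minimax rates. An inaccurate baseline attenuates the log odds ratio by an unknown factor that varies between patients. No method removes the resulting worst-case error from the scale. Localization reduces its effect on the direction by as much as any method can, up to constants. Group imbalance enters these rates only through the minority sample size.

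The improvement has limits. It requires a continuous effect modifier, data near the reversal, and a membership model that is more accurate than the baseline. The dimension is fixed, and (3) and (4) call for global minimizers of criteria that need not be convex. We have not examined finite-sample performance and make no claim about the eICU findings. Sparse high-dimensional directions and adaptation for $q<\infty$ remain open.

## Appendix A. Preliminaries

Write $D=D_{\theta^\star}$, $t^\star=\alpha^{\star\top}X=s^\star D$ and $I(h)=\nu_h+\varepsilon_h\eta_h$. Assumption 2 gives $1-\pi^\star\asymp p$. Put $\chi=1-T+p$, so that $E[\chi+\chi^2\mid X]\lesssim p$. For bounded $t$, the function $r(t;Z)$ and its first two derivatives are $O(\chi)$.

We use two standard inequalities. Let $f_u$ be indexed by a bounded subset of $\mathbb R^d$, with $|f_u|\le F$ and $|f_u-f_{u'}|\le F\|u-u'\|$. Put $G=\sup_u|(P_N-P)f_u|$. Then
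$$EG\lesssim(PF^2/N)^{1/2} \tag{5}$$
(van der Vaart, 1998, Example 19.7 and Corollary 19.35). If also $|f_u|\le a$ and $Pf_u^2\le v$ for all $u$, then with probability at least $1-e^{-x}$,
$$G\lesssim EG+(vx/N)^{1/2}+ax/N \tag{6}$$
(Bousquet, 2002).

Next, suppose that $\Gamma(X)\ge0$ satisfies $E\Gamma\lesssim1$ and $\Gamma\lesssim1/h$. Then
$$E[e_\xi^2\Gamma]\lesssim\varepsilon_h^2,\qquad E[|e_\xi e_\pi|\Gamma]\lesssim\varepsilon_h\eta_h. \tag{7}$$
Indeed, for $1/k=1-2/q$, Hölder's inequality gives $E[e_\xi^2\Gamma]\le\varepsilon^2\|\Gamma\|_k\lesssim\varepsilon^2h^{-2/q}$. Boundedness gives $E[e_\xi^2\Gamma]\lesssim1$. The same argument applies to $e_\pi$, and Cauchy–Schwarz gives the second bound.

**Proof of Lemma 1.** Let $\mu_1=\sigma(\xi^\star)$, $\mu_0=\sigma(\xi^\star+t^\star)$ and
$$L(z,y)=\frac{\sigma(z)-y}{\sigma'(z)}=(1-y)(1+e^z)-y(1+e^{-z}).$$
Since $\{1-\kappa(t)\}\sigma'(\hat\xi)=\hat\rho\,\omega(t)$,
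$$r(t;Z)=\omega(t)\{(1-T)L(\hat\xi+t,Y)-T\hat\rho\,L(\hat\xi,Y)\}. \tag{8}$$
The function $L$ is affine in $y$, and $\pi^\star\hat\rho=(1-\pi^\star)\exp(-e_\pi)$. With $g(t)=L(\hat\xi+t,\mu_0)-L(\hat\xi,\mu_1)$, it follows that
$$E[r(t;Z)\mid X]=(1-\pi^\star)\,\omega(t)\,\big[g(t)+\{1-\exp(-e_\pi)\}L(\hat\xi,\mu_1)\big].$$
If $\mu=\sigma(z-a)$, then $L(z,\mu)=1-e^{-a}+4\mu\sinh^2(a/2)$. Apply this with $a=e_\xi$ to both terms of $g(t^\star)$, and evaluate $g(0)$ directly:
$$g(t^\star)=4\sinh^2(e_\xi/2)\,(\mu_0-\mu_1),\qquad g(0)=-\frac{\mu_0-\mu_1}{\sigma'(\hat\xi)} .$$
Also,
$$g'(t)=\mu_0\exp(e_\xi+t-t^\star)+(1-\mu_0)\exp(-e_\xi-t+t^\star)\asymp1 .$$
Almost surely $t^\star\ne0$, and $(\mu_0-\mu_1)/t^\star\asymp1$. Hence $g$ has a unique zero $\gamma t^\star$, with $\gamma\in(0,1]$. By the mean value theorem,
$$\gamma\asymp-g(0)/t^\star\asymp1,\qquad 1-\gamma\asymp g(t^\star)/t^\star\asymp e_\xi^2 .$$
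Write $g(t)=\bar g(t)(t-\gamma t^\star)$, where $\bar g(t)$ is the average of $g'$ between $\gamma t^\star$ and $t$. Set
$$pw=(1-\pi^\star)\omega\bar g,\qquad b=\{1-\exp(-e_\pi)\}L(\hat\xi,\mu_1)/\bar g .$$
The bound on $b$ follows from $|L(\hat\xi,\mu_1)|\lesssim|e_\xi|$, and (2) follows from the formula for $g'$. ∎

## Appendix B. Upper bounds

**Upper bound in Theorem 1.** Assumption 1 gives $\operatorname{var}(X_1\mid W)\ge1/(12M^2)$ and $EWW^\top\succeq I/M^2$. Since $X$ is bounded, these imply $EXX^\top\succeq cI$. By Lemma 1,
$$\frac1pE\int_{t^\star}^{a^\top X}r(t;Z)\,dt=E\int_{t^\star}^{a^\top X}w\,\{t-t^\star+(1-\gamma)t^\star+b\}\,dt\ \ge\ c\|a-\alpha^\star\|^2-C\|a-\alpha^\star\|(\varepsilon^2+\varepsilon\eta).$$
The empirical version of the left side differs from it by at most $\|a-\alpha^\star\|G_0$, where
$$G_0=p^{-1}\sup_{a\in\mathcal A}\|(P_N-P)X\,r(a^\top X;Z)\|.$$
By (5), $EG_0\lesssim n^{-1/2}$. The empirical version is nonpositive at $\tilde\alpha$, so $\|\tilde\alpha-\alpha^\star\|\lesssim G_0+\varepsilon^2+\varepsilon\eta$. ∎

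For the second step, define
$$(b_K,m_K)=\begin{cases}(h\varepsilon_h^2,\ h),&K=K_h,\\[2pt] \big(\varepsilon^2/\log(e/h),\ 1/\log(e/h)\big),&K=K_h^{\log}.\end{cases}$$

**Lemma 2.** Let $h\in[n^{-1/3},1]$, and let $K$ be either kernel. There is a random variable $\zeta\ge0$ with $P(\zeta>\lambda)\le Ce^{-c\lambda^2}$ such that
$$\|\hat\theta_K-\theta^\star\|\le\nu_h\zeta+C\{b_K+\varepsilon_h\eta_h+m_K|\tilde s-s^\star|\}.$$

*Proof.* Both kernels satisfy $K(v)\le2/(h\vee|v|)$ and $\int|v|K(v)\,dv\le m_K$. Define
$$\psi_{\theta,s}(Z)=\int_D^{D_\theta}K(v)\,r(sv;Z)\,dv .$$
By (4), $P_N\psi_{\hat\theta_K,\tilde s}\le0$.

*Step 1: the population criterion.* Let $\delta=\|\theta-\theta^\star\|$ and $\Delta=D_\theta-D$. Let $\mathcal J$ be the interval between $D$ and $D_\theta$, and let $\Gamma=\int_{\mathcal J}K$. Lemma 1 gives
$$p^{-1}P\psi_{\theta,s}=E\int_{\mathcal J}K(v)\,w\,\operatorname{sign}(\Delta)\,\{sv-\gamma s^\star D+b\}\,dv .$$
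We have $sv-\gamma s^\star D=\gamma s^\star(v-D)+(s-\gamma s^\star)v$. Hence, for $v\in\mathcal J$,
$$\operatorname{sign}(\Delta)(sv-\gamma s^\star D)\ge c|v-D|-C|v|\,(|s-s^\star|+e_\xi^2).$$

Fix $|v|\le1$ and $W$. Then $v\in\mathcal J$ exactly when $X_1=v-\theta'^\top W$ for some $\theta'$ on the segment from $\theta^\star$ to $\theta$. These values of $X_1$ form an interval of length $|\Delta|$, on which the conditional density lies between $f_-(W)$ and $M$. Therefore
$$P(v\in\mathcal J)\lesssim\delta,\qquad E[|v-D|\,1(v\in\mathcal J)]\ge\tfrac12E[f_-(W)\Delta^2]\gtrsim\delta^2 .$$
In particular, $E\Gamma\lesssim\delta$ and $E\int_{\mathcal J}|v|K\lesssim\delta m_K$. Since $\Gamma\lesssim\delta/h$, inequality (7) applies to $\Gamma/\delta$. It bounds the contribution of $b$ by $C\delta\varepsilon_h\eta_h$.

Finally, $\int_{\mathcal J}|v|K$ is at most $h\Gamma$ for $K_h$, and at most $|\Delta|/\log(e/h)$ for $K_h^{\log}$. In both cases $E[e_\xi^2\int_{\mathcal J}|v|K]\lesssim\delta b_K$. Collecting terms,
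$$p^{-1}P\psi_{\theta,s}\ge c_0\delta^2-C_0\delta\,\mathcal B(s),\qquad \mathcal B(s)=b_K+\varepsilon_h\eta_h+m_K|s-s^\star|. \tag{9}$$

*Step 2: fluctuations.* For $0<\delta\le4$, let $G(\delta)$ be the supremum of $p^{-1}|(P_N-P)\psi_{\theta,s}|$ over $\|\theta-\theta^\star\|\le\delta$ and $s\in[1/M,M]$. In the coordinates $((\theta-\theta^\star)/\delta,s)$, this class has envelope and Lipschitz bound
$$F=\frac{C\chi\,\delta}{h\vee(|D|-M\delta)} .$$
Since $D$ has a bounded density, $PF^2\lesssim p\delta^2(h+\delta)/h^2$. Moreover $|\psi_{\theta,s}|\lesssim\chi\Gamma\lesssim\delta/h$ and $P\psi_{\theta,s}^2\lesssim p\delta^2/h$. By (5) and (6), with probability at least $1-e^{-x}$,
$$G(\delta)\lesssim\delta\nu_h\{\sqrt{1+\delta/h}+\sqrt x+\nu_hx\}.$$
Take $\delta=\lambda\nu_h$ and $x=c_1\lambda^2$. We have $\nu_h\le h$ because $nh^3\ge1$, so the right side is at most
$$\delta^2\{\sqrt{1+\lambda}/\lambda+\sqrt{c_1}+4c_1\}.$$
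Choose $c_1$ small and $\lambda_0$ large. Then, for $\lambda\ge\lambda_0$ with $\lambda\nu_h\le4$,
$$P\{G(\lambda\nu_h)>c_0(\lambda\nu_h)^2/8\}\le e^{-c_1\lambda^2}. \tag{10}$$

*Step 3: peeling.* Let $\hat\delta=\|\hat\theta_K-\theta^\star\|\le2$ and
$$\zeta=(\hat\delta/\nu_h)\,1\{\hat\delta>2C_0\mathcal B(\tilde s)/c_0\}.$$
If $\zeta>\lambda\ge\lambda_0$, then $\hat\delta\in(\delta/2,\delta]$ for some $\delta=2^k\lambda\nu_h\le4$ with $k\ge1$. By (9) and $P_N\psi_{\hat\theta_K,\tilde s}\le0$, we then have $G(\delta)\ge c_0\hat\delta^2/2>c_0\delta^2/8$. Summing (10) over $k$ gives the tail bound. The supremum $G(\delta)$ ranges over $s$, so $\tilde s$ may be computed from the same sample. ∎

**Upper bounds in Theorem 2 and Corollary 2.** Replacing any $h<n^{-1/3}$ by $n^{-1/3}$ at most doubles $I(h)+B(h)$, because $B(n^{-1/3})\le n^{-1/3}\le\nu_h$. We may thus restrict to $h\ge n^{-1/3}$.

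Theorem 1 gives $E|\tilde s-s^\star|\lesssim R_0\lesssim I(h)+\varepsilon^2$. Also $m_K\le1$ and $m_K\varepsilon^2\lesssim b_K$. Lemma 2 therefore yields
$$E\|\hat\theta_K-\theta^\star\|\lesssim I(h)+b_K .$$
One of the two kernels has $b_K\le B(h)$, and minimizing over $h$ gives the rate $R$.

For Corollary 2, use $\hat\beta=\tilde s\,\hat\theta_{K,j}$. Then $|\hat\beta-\beta^\star|\le M\|\hat\theta_K-\theta^\star\|+M\bar\beta|\tilde s-s^\star|$, and $R_0\lesssim R+\varepsilon^2$. ∎

**Proof of Corollary 1.** Put $x=\sqrt n\,\varepsilon^2$. For $q>2$, balancing the two terms gives
$$\inf_{0<h\le1}\{\nu_h+\varepsilon^2h^{1-2/q}\}\asymp n^{-1/2}(1+x)^{q/(3q-4)},$$
where the exponent is $1/3$ for $q=\infty$. Also $\inf_h(\nu_h+h)\asymp n^{-1/3}$. Part (b) follows from $B(h)=\min(h,\varepsilon^2h^{1-2/q})$. Part (a) follows because $B(h)\asymp h\varepsilon^2$ and $\varepsilon_h\eta_h\asymp\varepsilon\eta$ when $q=\infty$.

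For (c), it suffices to show that
$$\inf_{0<h\le1}\{h^{-1/2}+x/\log(e/h)\}\asymp1+x/\log(e+x).$$
The choice $h=1/(1+x)$ gives the upper bound. For the lower bound, use the first term if $h\le(1+x)^{-2}$. Otherwise use $h^{-1/2}\ge1$ and $\log(e/h)\le1+2\log(1+x)$. ∎

## Appendix C. Lower bounds

We randomize the nuisance functions over a fine partition, as in Robins et al. (2009) and Balakrishnan et al. (2023). Away from the reversal, attenuation hides the difference between two parameters. Near it, the difference is hidden by sampling noise or by correlated nuisance errors.

**Step 1: randomized nuisances.** Let $z(X)\ge0$ and $y(X)$ be functions bounded by a small constant. With $\hat\mu=\sigma(\hat\xi)$, define two nuisance pairs by
$$1-\pi_\pm=(1-\hat\pi)(1\pm y),\qquad \sigma(\xi_\pm)=m_\pm:=\hat\mu\pm z+\hat\rho yz .$$
Then $\pi_\pm=\hat\pi(1\mp\hat\rho y)$. Both pairs satisfy $|e_\xi|\lesssim z$ and $|e_\pi|\lesssim|y|$ pointwise.

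For a given $\alpha$, let $\bar P$ be the average of the two resulting laws of $Z$. Direct calculation gives
$$\bar P(T=1\mid X)=\hat\pi,\qquad \bar P(Y=1\mid X,T=1)=\hat\mu .$$
Only the minority risk depends on $(\alpha,y,z)$. With $t=\alpha^\top X$, it equals
$$H(t,y,z)=\tfrac12\sum_\pm(1\pm y)\,\varphi_t(m_\pm),\qquad \varphi_t(m)=\frac{me^t}{1+m(e^t-1)} .$$

Partition the range of $X_1$ into $k$ cells of equal probability, and choose an independent fair sign on each cell. Every resulting law lies in $\mathcal P$ if $\|z\|_q\le c\varepsilon$ and $\|y\|_q\le c\eta$ for a small $c$. Given that the observations occupy distinct cells, this mixture agrees with $\bar P^{\otimes N}$. Their total variation distance is therefore at most $N^2/k$, and we let $k\to\infty$.

Now suppose that two parameters $\alpha_0,\alpha_1$ admit such averaged laws with $N\,\mathrm{KL}(\bar P_0,\bar P_1)\le1/2$. By Pinsker's inequality and Le Cam's method for two mixtures, the minimax risk of any function of $\alpha$ is at least a constant times the distance between its values at $\alpha_0$ and $\alpha_1$.

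We choose $(y,z)$ separately under the two hypotheses. Write $t_i=\alpha_i^\top X$, and note that $|\partial_tH|\le1$. Each equation solved below is strictly monotone in its unknown, so its solution is measurable in $X$.

**Step 2: matching by attenuation.** Suppose that $t_0$ and $t_1$ have the same sign and that $|t_0-t_1|/\max_i|t_i|$ is below a small constant. Since
$$\varphi_t''(m)=-\frac{2e^t(e^t-1)}{\{1+m(e^t-1)\}^3},$$
the function $\operatorname{sign}(t)H(t,0,z)$ is strictly decreasing in $z$, and
$$\operatorname{sign}(t)\{H(t,0,0)-H(t,0,z)\}\gtrsim|t|z^2 .$$
Set $y=0$ under both hypotheses, and $z=0$ under the one with the smaller $|t_i|$. By the intermediate value theorem, the two minority risks agree exactly for a value of $z$ under the other hypothesis with
$$z^2\lesssim|t_0-t_1|/\max_i|t_i|. \tag{11}$$

**Step 3: matching on a set of probability $O(h)$.** Let $c_2$ be a small constant. Suppose that
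$$\|\alpha_0-\alpha_1\|\lesssim\tau\le2c_2I(h),\qquad P_X(\mathcal S)\lesssim h .$$

If $\nu_h\ge\varepsilon_h\eta_h$, set $y=z=0$ on $\mathcal S$. The minority risks then differ by $O(\tau)$ and are bounded away from $0$ and $1$. The contribution of $\mathcal S$ to $N\,\mathrm{KL}$ is $O(Nph\tau^2)=O(c_2^2)$.

Otherwise, set $z=\sqrt{c_2}\,\varepsilon_h$ on $\mathcal S$ under both hypotheses, and $y=0$ under the first. We have
$$\partial_yH=\tfrac12\{\varphi_t(m_+)-\varphi_t(m_-)\}+\tfrac12\hat\rho z\sum_\pm(1\pm y)\varphi_t'(m_\pm)\gtrsim z .$$
Hence $H(t_1,y,z)=H(t_0,0,z)$ has a solution with $|y|\lesssim\tau/z\lesssim\sqrt{c_2}\,\eta_h$. The set $\mathcal S$ then contributes nothing to the divergence, and
$$\|z1_{\mathcal S}\|_q\lesssim\sqrt{c_2}\,\varepsilon,\qquad \|y1_{\mathcal S}\|_q\lesssim\sqrt{c_2}\,\eta .$$

**Step 4: lower bound in Theorem 2.** Put $\tau=c_2R$, noting that $R\le3$. Take $s=1$ under both hypotheses. Let $\theta=0$ under the first. Under the second, let $\theta$ have $j$th coordinate $\tau$ and all others zero. Then $t_0=X_1$ and $|t_1-t_0|\le M\tau$.

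If $B(1)\le I(1)$, then $R\le2I(1)$. We apply Step 3 with $h=1$ and $\mathcal S$ the whole space.

Otherwise $B(h)=I(h)$ for some $h\in(0,1)$, since both functions are continuous and $I(0+)=\infty$. For this $h$,
$$\tau\le2c_2I(h)=2c_2B(h).$$
Apply Step 3 on $\mathcal S=\{|X_1|\le h\}$. Since $\tau\le2c_2h$, Step 2 applies outside $\mathcal S$, where (11) gives $z^2\lesssim\tau/|X_1|\le2c_2$. Consequently,
$$\|z1_{\mathcal S^c}\|_q^2\lesssim\tau\,\big\||X_1|^{-1}1(|X_1|>h)\big\|_{q/2}\lesssim
\begin{cases}\tau h^{2/q-1},&q>2,\\ \tau\log(e/h),&q=2.\end{cases}$$
By the definition of $B(h)$, both expressions are $O(c_2\varepsilon^2)$. For small $c_2$, all requirements of Step 1 hold, and so $\mathfrak M(\theta)\gtrsim R$.

**Step 5: the remaining lower bounds.** For Theorem 1, keep $\theta$ fixed and compare $s=1$ with $s=1+\tau$. Step 3 on the whole space permits $\tau=c_2I(1)$. Step 2 on the whole space permits $\tau=c_2\varepsilon^2$, because the ratio in (11) is at most $\tau$. Hence $\mathfrak M(\alpha)\ge\mathfrak M(s)\gtrsim R_0$.

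For Corollary 2, the pair in Step 4 has $\beta\in\{0,c_2R\}$, which gives the term $R$. The scale pair with $\theta_j=\bar\beta/2$ and $\tau=c_2\varepsilon^2$ gives the term $\bar\beta\varepsilon^2$. Both pairs satisfy $|\beta|\le\bar\beta$.

For Remark 1, note that none of these constructions uses $f_-$. Take a pair of the form used in Step 4. Step 3 on the whole space permits $\tau=c_2I(1)$. When $|X_1|\ge1/M$, Step 2 applies everywhere with $z^2\lesssim\tau$ and permits $\tau=c_2\varepsilon^2$. ∎

## Appendix D. Adaptation, inference and the example

**Proof of Theorem 3.** Let $j_0$ be the smallest $j\le J$ with $\nu_j\ge R$, or $J$ if there is none. Then $\nu_{j_0}\le\sqrt2R$, so $\lambda_{j_0}\lesssim\log\log(9+nR^2)$.

Either $h_{j_0}\le1/(nR^2)$ or $h_{j_0}\le2n^{-1/3}$. In both cases Corollary 1(a) gives $h_{j_0}\varepsilon^2\lesssim R$, and hence $h_{j_0}R_0\lesssim R$. By Lemma 2, there is a single $\Xi=O_p(1)$ such that
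$$\|\hat\theta^{(j)}-\theta^\star\|\le\nu_j\zeta_j+\Xi R\qquad(j\ge j_0).$$
If $j_0=J$, the result follows from $\|\hat\theta^{(\hat\jmath)}-\hat\theta^{(J)}\|\le\lambda_J\nu_J$.

Otherwise $R\le\nu_j$ for $j\ge j_0$. A union bound gives
$$P\Big(\max_j\zeta_j/\sqrt{\lambda_j}>x\Big)\le C\sum_{j\ge0}(j+3)^{-cx^2},$$
which tends to zero as $x\to\infty$. Thus, for some $\Xi'=O_p(1)$,
$$\|\hat\theta^{(j)}-\theta^\star\|\le\Xi'\sqrt{\lambda_j}\,\nu_j\qquad(j\ge j_0).$$
Let $j_1$ be the smallest $j\ge j_0$ with $\sqrt{\lambda_j}\ge2\Xi'$, or $J$ if there is none. Then $j_1-j_0=O_p(1)$. By the triangle inequality, $j_1$ passes every comparison in the definition of $\hat\jmath$, so $\hat\jmath\le j_1$. Therefore
$$\|\hat\theta^{(\hat\jmath)}-\theta^\star\|\le\lambda_{j_1}\nu_{j_1}+\Xi'\sqrt{\lambda_{j_1}}\,\nu_{j_1}=O_p(\lambda_{j_0}R).\qquad∎$$

**Proof of Theorem 4.** Write $\nu=\nu_h$. The conditions imply $\nu=o(h)$, $\varepsilon_h\to0$ and $hR_0=o(\nu)$. Theorem 1 and Lemma 2 give
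$$h|\tilde s-s^\star|=o_p(\nu),\qquad \hat\theta-\theta^\star=O_p(\nu).$$
In the coordinates $u=((\theta-\theta^\star)/h,\ s-s^\star)$, the estimate is therefore $\hat u=o_p(1)$. With probability tending to one, $\hat\theta$ is interior and $P_NS_h(\hat u)=0$.

*Empirical term.* For $\|u\|\le1$, the functions $S_h$ and $A_h$ and their first two derivatives in $u$ are bounded by
$$F=C\chi h^{-1}1(|D|\le Ch),\qquad\text{with }PF\lesssim p,\quad PF^2\lesssim p/h .$$
Apply (5) to $\partial_uS_h$ and integrate along the segment from $0$ to $\hat u$:
$$(P_N-P)\{S_h(\hat u)-S_h(0)\}=\|\hat u\|\,O_p(p\nu)=o_p(p\nu).$$

*Population term.* By Lemma 1,
$$PS_h(u)=p\,E\big[WK_h(D_\theta)\,w\,\{s^\star W^\top(\theta-\theta^\star)+(s-s^\star)D_\theta+(1-\gamma)s^\star D+b\}\big].$$
On the support of the kernel, $|D|+|D_\theta|\lesssim h$. Apply (7) with $\Gamma=K_h(D_\theta)$. The last three terms contribute
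$$p\,O(h|s-s^\star|+h\varepsilon_h^2+\varepsilon_h\eta_h).$$
Put $A=PA_h(0)$. By (2), (7) and Cauchy–Schwarz, the first term equals $\{A+p\,O(\varepsilon_h+h+\|u\|)\}(\theta-\theta^\star)$. It follows that $PS_h(0)=o(p\nu)$ and
$$A(\hat\theta-\theta^\star)=-(P_N-P)S_h(0)+o_p(p\nu). \tag{12}$$

*Limit law.* Put $\Omega=PS_h(0)S_h(0)^\top$. Since $|L(z,Y)|\ge1$, formula (8) gives $E[r^2\mid X]\asymp p$. By Assumption 1, all eigenvalues of $A/p$ and of $h\Omega/p$ are then of order one. Also $\operatorname{var}S_h(0)=\Omega+o(p/h)$. The Lindeberg condition holds because $\|S_h\|\lesssim1/h=o\{(Np/h)^{1/2}\}$. Thus (12) gives the stated limit with $V=A^{-1}\Omega A^{-1}$ in place of $\hat V$.

*Variance estimate.* The derivative bounds and Chebyshev's inequality give
$$\|\hat A-A\|\lesssim\|\hat u\|P_NF+O_p(p\nu)=o_p(p),$$
$$\|\hat\Omega-\Omega\|\lesssim\|\hat u\|P_NF^2+O_p(p\nu/h)=o_p(p/h).$$
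Hence $V$ can be replaced by $\hat V$. ∎

**Proof of Proposition 1.** Theorem 1 gives $\tilde\alpha-\alpha^\star=O_p(\varepsilon^2)$. With probability tending to one, $\tilde\alpha$ is interior and solves the score equation. We have $G_0=O_p(n^{-1/2})=o_p(\varepsilon^2)$ and $b=0$. By Lemma 1, the second coordinate of the score equation yields
$$E\big[W\,w\,\{(\tilde s-1)X_1+\tilde\beta W+(1-\gamma)X_1\}\big]=o_p(\varepsilon^2),$$
where the expectation is over $X$ only.

By (2), $w=\omega(X_1)+o_p(1)$ uniformly in $X$. Since $\hat\xi=0$, the function $\omega$ is even, so the first term is $o_p(\varepsilon^2)$. The coefficient of $\tilde\beta$ is of order one. Finally, $1-\gamma\asymp\varepsilon^2W1(X_1<0)$, so the third term lies between $-C\varepsilon^2$ and $-c\varepsilon^2$. Solving for $\tilde\beta$ proves the claim. ∎
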